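# How small must the EEBoost step be? A sharp exponent for estimating equations that are not gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

EEBoost repeatedly finds the estimating equation of largest magnitude and moves the corresponding coefficient by a fixed step $\epsilon$. For well-conditioned least squares, this brings the equations down to size $O(\epsilon)$ whatever the number $p$ of coefficients. We determine how much of that guarantee survives when the equations are not a gradient.

Suppose the numerical range of the negative Jacobian lies in a sector of half-angle $\theta\in(0,\pi/2)$, and put $\gamma(\theta)=2\theta/(\pi-2\theta)$. For every $0<\gamma<\gamma(\theta)$, every $p$ and every $\epsilon$, we construct linear estimating equations whose maximum norm starts at order $\epsilon p^{\gamma}$ and never falls below its starting value. Their condition number is bounded in terms of $\theta$ and $\gamma$ alone. Under every tie-breaking rule, no point on the path removes more than one percent of the initial estimation error.

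A complementary upper bound shows that the exponent $\gamma(\theta)$ is sharp. In particular, no polynomial in $p$ of fixed degree bounds the running time of EEBoost on all well-conditioned, strongly monotone linear equations, when its constant step is chosen for the worst case.

**Keywords:** Boosting, estimating equations, forward stagewise regression, step length, lower bounds, numerical range

## 1 Introduction

Many regression procedures are defined by estimating equations rather than by a loss function. Wolfson (2010) proposed EEBoost as a way to bring stagewise variable selection to such problems: run componentwise boosting with the estimating function in place of the gradient. The proposal rests on the expectation that the two will behave alike. Its supporting theory is local and lets the step length tend to zero, whereas applications use a fixed step, such as the value $0.01$ of Zhao and Li (2011).

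This leaves a quantitative question: how small must the step be for EEBoost to make progress? We show that the answer is a power of the dimension, even for linear equations with a unique root and a bounded condition number. The power is determined by the asymmetry of the Jacobian and can be arbitrarily large.

Section 2 recalls the algorithm and its behavior on gradients. Section 3 states the lower bound, which is our main result, and an upper bound showing that its exponent cannot be increased. Section 4 gives consequences for instrumental variables regression and for running time, and Section 5 discusses limitations. The theorems are proved in the Supplementary Materials at the end of the paper.

### 1.1 Setup and notation

Let $g:\mathbb R^p\to\mathbb R^p$ be an estimating function, signed like a score, and let $A(\beta)=-\partial g/\partial\beta$. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones.

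For $\theta\in(0,\pi/2)$ and $\kappa\ge1$, let $\mathcal M_p(\theta,\kappa)$ be the set of real $p\times p$ matrices $A$ such that

$$|z|^2\le \operatorname{Re}z^*Az\le\kappa|z|^2,\qquad |\operatorname{Im}z^*Az|\le\tan\theta\,\operatorname{Re}z^*Az\qquad(z\in\mathbb C^p).$$

The first condition places the eigenvalues of the symmetric part of $A$ in $[1,\kappa]$. The second bounds the skew part relative to the symmetric part, so the limiting case $\theta=0$ corresponds to a gradient. All singular values of $A$ lie in $[1,\kappa(1+\tan\theta)]$. Throughout,

$$\gamma(\theta)=\frac{2\theta}{\pi-2\theta}.$$

### 1.2 Previous work

Wolfson's analysis extends the local comparison of boosting and $L_1$ penalization by Rosset et al. (2004). Stagewise estimating equations were later used for screening (Zhao and Li, 2011) and grouped selection (Vaughan et al., 2017). For least squares, Freund et al. (2017) proved finite-step guarantees by viewing forward stagewise regression as subgradient descent. Frommer and Szyld (2022) analyze greedy relaxation for nonsymmetric linear systems under generalized diagonal dominance, which we do not assume.

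The closest lower bounds concern fictitious play. Daskalakis and Pan (2014) obtained slow trajectories, with adversarial tie-breaking, by repeatedly running and resetting a smaller game inside a larger one. Wang (2025) and Abernethy et al. (2026) constructed slow trajectories without ties after the first move. We borrow the idea of nesting and resetting from these papers. Their examples are zero-sum games, whose associated operators are skew-symmetric. Our construction must instead preserve strong monotonicity, a prescribed angle and a fixed condition number through arbitrarily many levels.

Related upper bounds are known for the Frank–Wolfe method on monotone variational inequalities. Hough (2026) proved convergence for vanishing, nonsummable steps. Harks (2026a,b) gave cycling estimates and rates on polytopes under coercivity assumptions. A dimension-free worst-case rate, with an exponent depending on the condition number, is reported in arXiv:2612.49211, Section 1.6. Our upper bound is an estimate of the same general kind.

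What distinguishes the lower bound is that the directions of motion cannot be chosen to suit the example. EEBoost has only the $2p$ signed coordinate directions, and a long cycle must use each of them many times. We know of no earlier lower bound for EEBoost that grows with $p$ at a fixed angle and condition number.

## 2 EEBoost

With our sign convention, the method is as follows.

**Algorithm 1 (EEBoost)**

1. Set $\beta^{(0)}=0$.
2. For $t=0,1,\dots$:

   (a) Choose $v_t\in\{\pm e_1,\dots,\pm e_p\}$ to maximize $v^{\mathsf T}g(\beta^{(t)})$.

   (b) Set $\beta^{(t+1)}=\beta^{(t)}+\epsilon v_t$.

Ties may be resolved in any way. The maximum in step (a) is $\|g(\beta^{(t)})\|_\infty$. This quantity plays the role of the penalty level in $L_1$-penalized estimating equations, and we use it to measure progress. The final estimate is selected from the path by a separate point chooser, such as cross-validation.

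As a benchmark, let $g(\beta)=A(\beta^*-\beta)$, where $A$ is symmetric with eigenvalues in $[1,\kappa]$. Each step lowers the loss $\frac12(\beta-\beta^*)^{\mathsf T}A(\beta-\beta^*)$ by at least $\epsilon\|g\|_\infty-\kappa\epsilon^2/2$. Hence

$$\inf_t\|g(\beta^{(t)})\|_\infty\le\kappa\epsilon/2. \tag{1}$$

If $\|g(0)\|_\infty=1$, the initial loss is at most $p/2$. The step $\epsilon=1/(2\kappa)$ then reaches $\|g\|_\infty\le1/2$ within $4\kappa p$ iterations.

## 3 Properties of EEBoost with a fixed step

### 3.1 A lower bound

**Theorem 1.** *Fix $\theta\in(0,\pi/2)$ and $0<\gamma<\gamma(\theta)$. There are constants $\kappa\ge1$ and $c>0$, depending only on $\theta$ and $\gamma$, with the following property. For every $p\ge1$ and all $\epsilon,\lambda>0$ satisfying*

$$\lambda\le c\,\epsilon\,p^{\gamma},$$

*there are $A\in\mathcal M_p(\theta,\kappa)$ and $\beta^*\in\mathbb R^p$ such that $g(\beta)=A(\beta^*-\beta)$ has $\|g(0)\|_\infty=\lambda$ and, under every tie-breaking rule,*

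$$\|g(\beta^{(t)})\|_\infty\ge\lambda,\qquad |\beta^{(t)}-\beta^*|\ge0.99\,|\beta^*|\qquad\text{for all }t\ge0. \tag{2}$$

*The points that can be visited form a finite set $\Omega$. EEBoost with step $\epsilon$ also remains in $\Omega$ when $g$ is replaced by any function sufficiently close to $g$ on $\Omega$.*

Because (2) covers the whole path, neither more iterations nor a better point chooser can help. The theorem applies to every positive angle, however small, so the dimension-free bound (1) does not extend to any such angle.

### 3.2 Sharpness of the exponent

**Theorem 2.** *Fix $\theta\in(0,\pi/2)$ and $\kappa\ge1$. There are constants $c,C>0$, depending only on $\theta$ and $\kappa$, for which the following holds. Suppose that $g$ is continuously differentiable and that:*

*[Condition 1] $A(\beta)\in\mathcal M_p(\theta,\kappa)$ for every $\beta$.*

*[Condition 2] Each entry of $A(\beta)$ is $M$-Lipschitz with respect to $\|\cdot\|_1$, and $\epsilon M\le c\,p^{-2-\gamma(\theta)}$.*

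*Then, under every tie-breaking rule and for every $t\ge0$,*

$$\|g(\beta^{(t)})\|_\infty\le\Big(\|g(0)\|_\infty-\frac{c\,\epsilon t}{p}\Big)_++C\epsilon\,p^{\gamma(\theta)}.$$

For linear equations $M=0$, and Condition 2 holds for every step length. Theorem 1 therefore fails for every $\gamma>\gamma(\theta)$.

### 3.3 How the example works

Choose $\delta$ slightly below $2\theta/\pi$. A periodic version of fractional integration of order $\delta$ gives a $B\times B$ matrix of angle less than $\theta$. EEBoost can be made to sweep through its coordinates forever while the equations stay at order $\epsilon B^\delta$. This matrix is ill-conditioned, however, and its exponent is too small.

We repair both defects by nesting. Each of the $B$ steps is replaced by a run of a smaller example, followed by the movement of a block of new coordinates. The smaller example raises that block's equations, which keeps the block selected until its move is complete. Subsequent blocks gradually reset the smaller example so that it can be used again.

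Each copy is used about $B^\delta$ times, so about $B^{1-\delta}$ copies suffice. One level of nesting thus multiplies $\lambda/\epsilon$ by about $B^\delta$ and the dimension by about $B^{1-\delta}$. The resulting exponent $\delta/(1-\delta)$ approaches $\gamma(\theta)$.

## 4 Example applications

### 4.1 Instrumental variables regression

Take $p,\epsilon,A,\beta^*$ as in Theorem 1. Consider i.i.d. observations with instruments $W_i\sim N(0,I_p)$, covariates $Z_i=A^{\mathsf T}W_i+\eta_i$, and outcomes $Y_i=Z_i^{\mathsf T}\beta^*+e_i$. The errors $(\eta_i,e_i)$ have finite variances and are independent of $W_i$, but may be correlated with each other. The usual estimating function is

$$g_n(\beta)=\frac1n\sum_{i=1}^nW_i(Y_i-Z_i^{\mathsf T}\beta).$$

**Corollary 1.** *Hold $p$ and $\epsilon$ fixed. Almost surely, the root of $g_n$ converges to $\beta^*$, while for all sufficiently large $n$ every point on the EEBoost path for $g_n$ is at distance at least $0.99|\beta^*|$ from $\beta^*$.*

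*Proof.* By the strong law, the coefficients of the affine map $g_n$ converge to those of $A(\beta^*-\beta)$. Since $A$ is invertible, the root converges to $\beta^*$. The convergence of $g_n$ is uniform on the finite set $\Omega$, so Theorem 1 applies. ∎

### 4.2 The cost of halving the equations

For a given step $\epsilon$, consider the first $t$ at which $\|g(\beta^{(t)})\|_\infty\le1/2$. Take its supremum over tie-breaking rules and over all $g(\beta)=A(\beta^*-\beta)$ with $A\in\mathcal M_p(\theta,\kappa)$ and $\|g(0)\|_\infty=1$. Let $T_p(\theta,\kappa)$ be the infimum of this worst-case time over $\epsilon>0$.

**Corollary 2.** *Fix $\theta\in(0,\pi/2)$. For every $\kappa$,*

$$T_p(\theta,\kappa)\le C(\theta,\kappa)\,p^{\pi/(\pi-2\theta)}.$$

*For every $s<\pi/(\pi-2\theta)$, there are $\kappa$ and $c>0$ such that $T_p(\theta,\kappa)\ge cp^s$ for all $p$.*

*Proof.* Note that $1+\gamma(\theta)=\pi/(\pi-2\theta)$. For the upper bound, use Theorem 2 with $\epsilon=1/(2Cp^{\gamma(\theta)})$.

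For the lower bound, apply Theorem 1 with $\gamma\ge s-1$. If $\epsilon\ge1/(cp^\gamma)$, the worst-case time is infinite. Otherwise take $A=I$ and $\beta^*=\mathbf 1$. Every coefficient must move by at least $1/2$, which takes at least $p/(2\epsilon)>cp^{1+\gamma}/2$ iterations. ∎

The degree is thus 1 for gradients, 2 at $\theta=\pi/4$, and 3 at $\theta=\pi/3$. It tends to infinity as $\theta\to\pi/2$.

The equations themselves are easy to solve. With $L=\kappa(1+\tan\theta)$, the simultaneous update $\beta\leftarrow\beta+g(\beta)/L^2$ multiplies $|g|^2$ by at most $1-L^{-2}$. It halves $\|g\|_\infty$ after $O(p\log p)$ coefficient updates.

Trying a prescribed grid of $J\le p$ step lengths does not remove the obstruction. Suppose each of them satisfies $\lambda\le c\epsilon\lfloor p/J\rfloor^\gamma$, and place the corresponding examples in a block diagonal matrix. Whenever a block is updated, it follows its own EEBoost rule. The block designed for the step in use therefore keeps $\|g\|_\infty\ge\lambda=\|g(0)\|_\infty$ forever.

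## 5 Discussion

Replacing a gradient by an estimating function has a cost that is invisible when $\epsilon\to0$ at fixed $p$. Our results do not contradict Wolfson's local analysis. They show that a finite-step guarantee covering all well-conditioned equations of angle $\theta$ must allow a factor $p^{\gamma(\theta)-o(1)}$.

The examples are worst cases. They depend on the step length, their constants are large, and the condition number supplied by the construction grows as $\gamma\uparrow\gamma(\theta)$. The perturbations they tolerate may be very small, and Corollary 1 makes no claim about samples with $n<p$. Moreover, a quasi-score with a correctly specified mean has a symmetric expected Jacobian at the true parameter. The results bear most directly on equations whose asymmetry persists in large samples, as it can with instrumental variables.

We do not know whether the endpoint $\gamma=\gamma(\theta)$ is attained, or what the exact exponent is at a prescribed small $\kappa$. Our lower bound also leaves open whether steps that vary along the path can do better.

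## Supplementary Materials

Auxiliary symbols are local to each of the two proofs. We call the entries of the estimating function *scores*.

## A. Proof of Theorem 1

### A.1 Cycles

Let $G$ be a real $m\times m$ matrix and $k$ a positive integer. Run EEBoost on the scores $-Gx$, with step $1/k$, starting from $x=-\frac12\mathbf 1$. Call $(G,k)$ a *cycle* if:

- $\|G\mathbf 1\|_\infty=2$;
- under every tie-breaking rule, the first $mk$ steps are all upward and end at $\frac12\mathbf 1$;
- $\|Gx\|_\infty\ge1$ at every point visited during these steps.

We call these $mk$ steps a *run*. Since the scores are odd in $x$, the next $mk$ steps return to $-\frac12\mathbf 1$, and so on forever. Before each step of a run, every score of maximal magnitude is positive. In particular, the entries of $\frac12G\mathbf 1$ lie in $(-1,1]$.

The simplest cycles are as follows. Index $\zeta\in\mathbb C^B$ by $0,\dots,B-1$ and extend it by $\zeta_{b+B}=-\zeta_b$. Define $(Z\zeta)_b=\zeta_{b+1}$, so that $Z$ is orthogonal and $Z^B=-I$. Let

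$$U=\sum_{h=0}^{B-1}u_hZ^h,\qquad u_h>0,\qquad \sum_hu_h=2\ell. \tag{A1}$$

Fix $0\le j\le B$. If $\zeta_b=\frac12$ for $0\le b<j$ and $\zeta_b=-\frac12$ for $j\le b<B$, then

$$-(U\zeta)_b=\begin{cases}\ell-\sum_{h<j-b}u_h,&b\le j,\\[2pt] \ell-\sum_{h\ge B-(b-j)}u_h,&b>j.\end{cases} \tag{A2}$$

These values lie in $[-\ell,\ell]$. For $j<B$, entry $j$ equals $\ell$ and all other entries have smaller magnitude. Thus $(U,1)$ is a cycle when $\ell=1$.

### A.2 The outer matrix

For a real square matrix $G$, define

$$Q_G(z)=\operatorname{Re}\{(1+\mathrm i\cot\theta)\,z^*Gz\}.$$

If $Q_G(z)\ge\mu|z|^2$ for all complex $z$, then applying this to $z$ and $\bar z$ gives

$$\operatorname{Re}z^*Gz\ge\cot\theta\,|\operatorname{Im}z^*Gz|+\mu|z|^2. \tag{A3}$$

Fix $\delta\in(0,2\theta/\pi)$ with $\delta/(1-\delta)>\gamma$. For integers $n,r\ge2$, put $N=nr$ and $B=2N$, and define on $\mathbb C^B$

$$E(\zeta)=\frac1n\max\{|f^{\mathsf T}\zeta|:\ f\in\mathbb R^B,\ \|(I-Z)f\|_1\le4\}.$$

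**Lemma 1.** *There are $c_1,a_0\in(0,1]$, depending only on $\theta$ and $\delta$, with the following property. For each $a\in(0,a_0]$ there is $K\ge2$ such that, whenever $r\ge2$, $n=\lceil Kr^{1/\delta-1}\rceil$ and $\ell\in[r-\frac12,r]$, some matrix of the form (A1) satisfies*

$$u_0=a,\qquad(n-1)\min_hu_h\ge a,\qquad Q_U(\zeta)\ge c_1\{a|\zeta|^2+nE(\zeta)^2\}.$$

*Proof.* Unnamed constants depend only on $\theta$ and $\delta$. Let $F=(I-Z)^{-\delta}$, using the principal branch.

If $s$ has the $\mathrm{Beta}(\delta,1-\delta)$ distribution, its moments are

$$d_h=\frac{\Gamma(h+\delta)}{\Gamma(\delta)\,h!}\asymp(h+1)^{\delta-1}.$$

These are the Taylor coefficients of $(1-z)^{-\delta}$. By analytic continuation, $(1-z)^{-\delta}=\mathbb E(1-sz)^{-1}$ for $z\notin[1,\infty)$. Also,

$$(I-sZ)^{-1}=\frac1{1+s^B}\sum_{h<B}s^hZ^h.$$

Hence $F=\sum_{h<B}\phi_hZ^h$ with $d_h/2\le\phi_h\le d_h$. Set

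$$x=\frac{2\ell-a}{\sum_{h=1}^{B-1}\phi_h}\asymp rB^{-\delta},\qquad U=xF+(a-x\phi_0)I.$$

Then $u_0=a$ and $\sum_hu_h=2\ell$. For $h\ge1$ we have $u_h\ge cr/B=c/(2n)$, so $(n-1)u_h\ge a$ if $a_0\le c/4$. Since $B\ge2Kr^{1/\delta}$, a sufficiently large $K$ ensures $x\le a/2$. It follows that

$$Q_U(\zeta)\ge xQ_F(\zeta)+\tfrac a2|\zeta|^2.$$

The matrix $Z$ has orthonormal eigenvectors $(\omega^b/\sqrt B)_b$, where $\omega^B=-1$. Use hats for coordinates in this basis. As $|\arg(1-\omega)^{-\delta}|\le\delta\pi/2<\theta$,

$$Q_F(\zeta)\ge c\sum_\omega|1-\omega|^{-\delta}|\hat\zeta_\omega|^2.$$

If $\|(I-Z)f\|_1\le4$, then $|\hat f_\omega|\le4/(\sqrt B\,|1-\omega|)$. By Cauchy–Schwarz,

$$|f^{\mathsf T}\zeta|^2\le\frac CB\,Q_F(\zeta)\sum_\omega|1-\omega|^{\delta-2}\le C'B^{1-\delta}Q_F(\zeta).$$

The last step uses $\omega=e^{\mathrm i\pi(2j+1)/B}$ and $\sum_{j\ge1}j^{\delta-2}<\infty$. Therefore $xQ_F(\zeta)\ge c(r/B)n^2E(\zeta)^2=cnE(\zeta)^2/2$. ∎

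We now fix the parameters, in this order.

1. Put $\sigma=c_1/32$.
2. Choose an integer $w\ge100$ with $w^{-3}\le a_0$ and $8w^{-1/2}/\sin\theta\le\sigma/2$. Put $a=w^{-3}$ and $\nu=w^{-2}$.
3. Take $K$ from Lemma 1. Choose an integer $r\ge100$ so large that, with $n=\lceil Kr^{1/\delta-1}\rceil$ and $D=2n(1+w)$,
$$D^\gamma\le r. \tag{A4}$$
This is possible because $\gamma(1/\delta-1)<1$.
4. Put $\mu=\sigma/(4w^3r)$.

These parameters are the same at every level of the construction.

### A.3 Building a larger cycle

Let $(G,k)$ be a cycle whose dimension $m$ is divisible by $r$, and put $q=wm/r$. Choose $\eta\in(0,1]$ so that every entry of $-\frac12G\mathbf 1$ lies in $[-1,1-\eta]$. Choose $\ell$ with

$$0<r-\ell<\min\Big\{\frac12,\ \eta,\ \frac{\nu}{qrk}\Big\}, \tag{A5}$$

and take $U$ from Lemma 1.

The new vector $z$ consists of $2n$ *copies* $X_0,\dots,X_{2n-1}\in\mathbb C^m$ and $B$ *relays* $Y_0,\dots,Y_{B-1}\in\mathbb C^q$. Its dimension is $m'=2nm+Bq=Dm$.

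Write a copy index as $i=dn+i'$, with $d\in\{0,1\}$ and $0\le i'<n$. Write a relay index as $b=dN+\rho n+i'$, with $0\le\rho<r$, and assign that relay to the copy $i(b)=dn+i'$. We say that these copies and relays belong to *half* $d$.

For any vector $x$, write $x^\perp=x-\operatorname{mean}(x)\mathbf 1$. Define the following linear functions of $z$, again extending $\zeta$ by $\zeta_{b+B}=-\zeta_b$:

$$\xi_i=\operatorname{mean}(X_i),\qquad \zeta_b=\frac{\operatorname{mean}(Y_b)}r,\qquad S(l)=\frac1n\sum_{b=l}^{l+N-1}\zeta_b,$$

$$\chi_i=\sum_{b:\,i(b)=i}\zeta_b,\qquad\chi_i^+=\sum_{b:\,i(b)=i}\zeta_{b+1},$$

$$s_i=S(dN)+\frac{2i'/n-1}{r}\,S((d+1)N),\qquad L_i=-2\Big(1-\frac1r\Big)S((d+1)N-1),$$

$$H_b=-(U\zeta)_b+\nu(\xi_{i(b)}-\chi_{i(b)})+a(\chi_{i(b)}-\chi^+_{i(b)}).$$

The real matrix $G'$ is defined by its scores:

$$\begin{aligned}(-G'z)_{\text{copy }i}&=-G(X_i-s_i\mathbf 1)+\{L_i+\nu(\xi_i-\chi_i)\}\mathbf 1,\\ (-G'z)_{\text{relay }b}&=-\mu Y_b^\perp+H_b\mathbf 1.\end{aligned} \tag{A6}$$

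The shift $s_i$ resets a copy between runs, and $L_i$ raises its scores to the level of the new cycle.

**Lemma 2.** *The pair $(G',rk)$ is a cycle. At every point visited, all relays except possibly one have all their entries equal to $\pm\frac12$.*

*Proof.* Multiply the state by $r$. We must show that steps of length $1/k$ lead upward from $-\frac r2\mathbf 1$ to $\frac r2\mathbf 1$, and that the largest score is initially $r$ and always at least $r$.

For $0\le j\le B$, define *state $j$* by

$$Y_b=\begin{cases}\frac r2\mathbf 1,&b<j,\\-\frac r2\mathbf 1,&b\ge j,\end{cases}\qquad X_i=\Big(\#\{b<j:i(b)=i\}-\frac r2\Big)\mathbf 1.$$

We claim that the algorithm passes from state $j$ to state $j+1$ in two parts, which together form *stage $j$*. First copy $i(j)$ performs a run of the old cycle, increasing by $\mathbf 1$. Then relay $j$ increases by $r\mathbf 1$.

We first compute the scores along this schedule, and then check that they force it. Put $\tau=\sum_{b=0}^{B-1}(\zeta_b+\frac12)$, so that $j\le\tau<j+1$ before every step of stage $j$.

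*Step 1: copies at rest.* For a copy at rest, $X_i-s_i\mathbf 1=o_i\mathbf 1$ for some scalar $o_i$. During that copy's own half,

$$S(dN)=\frac{\tau-dN}n-\frac r2,\qquad S((d+1)N)=-\frac r2.$$

If the copy has completed $\rho$ runs, then $(\rho-1)n\le\tau-dN-i'\le\rho n$. Thus

$$o_i=\rho-\frac{\tau-dN-i'}n-\frac12\in\Big[-\frac12,\frac12\Big]. \tag{A7}$$

If $i\ne i(j)$, the fraction in (A7) is not an integer during stage $j$, so $|o_i|<\frac12$.

During the other half, $X_i=S(dN)\mathbf 1$, and hence $|o_i|\le|S((d+1)N)|/r\le\frac12$. Before a step, equality is possible only when $\tau=N$ and $d=0$, or when $\tau=0$ and $d=1$. In both cases $|S((d+1)N-1)|=r/2-1/n$, so $|L_i|<r-1$.

We always have $|L_i|\le r-1$, and $\xi_i=\chi_i$ when $i\ne i(j)$. Therefore, before every step of stage $j$,

$$\text{each score of a copy }i\ne i(j)\text{ has magnitude at most }2|o_i|+|L_i|<r. \tag{A8}$$

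For the active copy $i=i(j)$, the sum $S((d+1)N-1)$ equals $-r/2$ when $\tau=j$, and it increases by at most $1/n$ during the stage. So $L_i=r-1$ when $\tau=j$, and $0\le L_i\le r-1$ throughout the stage.

*Step 2: relays at state $j$.* Here $\xi=\chi$, and $-U\zeta$ is given by (A2). For $1\le j\le B$, the difference $\chi_i-\chi_i^+$ equals 1 if $i=i(j-1)$ and 0 otherwise. So $H_b$ is the value in (A2), plus a bonus $a$ when $i(b)=i(j-1)$.

A relay receiving the bonus has either $b\le j-1$ or $b\ge j+n-1$. By Lemma 1, the sum subtracted in (A2) is then at least $a$. It equals $a$ when $b=j-1$. Relays assigned to $i(j)$ receive no bonus. Consequently, whenever the indices exist,

$$|H_b|\le\ell\ \text{ for all }b,\qquad H_{j-1}=H_j=\ell,\qquad H_b<\ell\ \text{ if }b\ne j\text{ and }i(b)=i(j). \tag{A9}$$

State 0 is the negative of state $B$, and its bonus $-a$ affects only relays assigned to $i(B-1)\ne i(0)$. Thus (A9) holds there too.

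*Step 3: the run of the copy.* Start at state $j<B$ and let $i=i(j)$. By (A7), $x=X_i-s_i\mathbf 1$ equals $-\frac12\mathbf 1$. While only this copy moves, its scores are

$$-Gx+(r-1+\nu y)\mathbf 1,\qquad y=\xi_i-\chi_i=\operatorname{mean}(x)+\tfrac12\ge0.$$

Before each step of a run of the old cycle, the entries of $-Gx$ of maximal magnitude are positive and at least 1. Adding a positive constant preserves this set of maximizers and gives them scores of at least $r+\nu y$.

The other copies have smaller magnitudes by (A8). The relays have magnitudes at most $\ell+\nu y<r+\nu y$ by (A9). The algorithm therefore performs a complete run of the old cycle in copy $i$. At the first step, the largest score is exactly $r$.

*Step 4: the move of the relay.* Now let only relay $j$ move, and put $y=\zeta_j+\frac12$. Its move takes $qrk$ steps, so $0\le y\le1-1/(qrk)$ before each of them.

Every $H_b$ is affine in $y$. Its value at $y=0$ is its value at state $j$, increased by $\nu$ if $i(b)=i$. Its value at $y=1$ is its value at state $j+1$. By (A9) and (A5),

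$$H_j=\ell+\nu(1-y)>r,\qquad |H_b|<H_j\quad(b\ne j).$$

For copy $i$, (A7) gives $o_i=\frac12-y/n\in[0,\frac12]$. Its scores therefore lie in $[-1,\ r-\eta+\nu(1-y)]$, and their magnitudes are less than $H_j$ by (A5). The remaining copies are covered by (A8).

Suppose the entries of $Y_j$ differ by at most $1/k$, as they do initially. The scores $H_j\mathbf 1-\mu Y_j^\perp$ are then positive. The largest are at least $H_j$ and belong to the smallest entries of $Y_j$. The algorithm raises one of these entries, which preserves the supposition. After $qrk$ steps we have $Y_j=\frac r2\mathbf 1$, and state $j+1$ has been reached. ∎

### A.4 Preserving the angle and the condition number

For a real $m\times m$ matrix $G$, set

$$V_G(x)^2=\Big|\frac{\mathbf 1^{\mathsf T}x}m\Big|^2+\Big|\frac{(G\mathbf 1)^{\mathsf T}x}m\Big|^2.$$

We carry the following two inequalities, for all $x\in\mathbb C^m$, through the construction:

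$$Q_G(x)\ge\sigma mV_G(x)^2+\mu|x^\perp|^2, \tag{A10}$$

$$\operatorname{Re}x^*Gx+mV_G(x)^2\le\Lambda|x|^2. \tag{A11}$$

**Lemma 3.** *There is $\Lambda\ge8$, depending only on the fixed parameters, such that if $G$ satisfies (A10) and (A11), then so does $G'$, with $m'$ in place of $m$.*

*Proof.* For complex $z$, put $\psi_i=(G\mathbf 1)^{\mathsf T}X_i/m$ and $E=E(\zeta)$. Define

$$V^2=|\xi|^2+|\psi|^2=\sum_iV_G(X_i)^2,\qquad W^2=wnE^2+\frac{|\chi|^2}w+\frac{|\zeta|^2}{w^2},$$

$$P=\sum_i|X_i^\perp|^2+\sum_b|Y_b^\perp|^2.$$

*Step 1: the quadratic form.* Since $qr=wm$, (A6) gives

$$z^*G'z=\sum_iX_i^*GX_i+\mu\sum_b|Y_b^\perp|^2+m\{w\zeta^*U\zeta+w\nu|\chi|^2+R\}, \tag{A12}$$

where

$$R=-\sum_i\Big\{s_i\bar\psi_i+L_i\bar\xi_i+\nu\bar\xi_i(\xi_i-\chi_i)+w\nu\bar\chi_i\xi_i+wa\bar\chi_i(\chi_i-\chi_i^+)\Big\}.$$

Each $nS(l)$ has the form $f^{\mathsf T}\zeta$ with $\|(I-Z)f\|_1=2$. Hence $|s_i|,|L_i|\le2E$, and the vectors $s$ and $L$ each have norm at most $3w^{-1/2}W$.

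We have $\chi_i^+=\chi_{i+1}$ unless $i'=n-1$. In that case $\chi_i^+=\chi_{dn}-\zeta_{dN}+\zeta_{(d+1)N}$. Thus $|\chi^+|\le|\chi|+2|\zeta|$.

Finally, $|\chi|\le w^{1/2}W$ and $|\zeta|\le wW$. Substituting $\nu=w^{-2}$ and $a=w^{-3}$, we obtain

$$|R|\le w^{-1/2}(V^2+8VW+4W^2)\le8w^{-1/2}(V^2+W^2)\le\frac{\sigma\sin\theta}2(V^2+W^2). \tag{A13}$$

*Step 2: the two functionals in $V_{G'}$.* First,

$$\frac{|\mathbf 1^{\mathsf T}z|}m=\Big|\sum_i\xi_i+wn\{S(0)+S(N)\}\Big|\le\sqrt{2n}\,V+2\sqrt{wn}\,W.$$

Next, let $s_i^\circ$ and $L_i^\circ$ be the values of $s_i$ and $L_i$ at the vector $\mathbf 1$. They satisfy $|1-s_i^\circ|\le1$ and $|L_i^\circ|\le2$. At that vector, $\xi_i=\chi_i=\chi_i^+=1$, except that $\chi^+_{2n-1}=1-2/r$. So for general $z$, (A6) gives

$$\frac{(G'\mathbf 1)^{\mathsf T}z}m=\sum_i\{(1-s_i^\circ)\psi_i-L_i^\circ\xi_i\}+\frac wr(U\mathbf 1)^{\mathsf T}\zeta-\frac{2aw}r\chi_{2n-1}.$$

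Since $U$ commutes with $Z$, we have $\|(I-Z)U\mathbf 1\|_1=\|2Ue_{B-1}\|_1=4\ell\le4r$. It follows that $|(U\mathbf 1)^{\mathsf T}\zeta|\le rnE$, and therefore

$$\frac{|(G'\mathbf 1)^{\mathsf T}z|}m\le\sqrt{10n}\,V+2\sqrt{wn}\,W.$$

Combining the two bounds with $m'\ge2nwm$ gives

$$m'V_{G'}(z)^2\le m\Big(\frac{20}wV^2+8W^2\Big)\le m\Big(\frac{V^2}5+8W^2\Big). \tag{A14}$$

*Step 3: the lower inequality.* Lemma 1 gives $wQ_U(\zeta)+w\nu|\chi|^2\ge c_1W^2$. Use this in (A12), together with (A10), (A13) and $|1+\mathrm i\cot\theta|=1/\sin\theta$. The result is

$$Q_{G'}(z)\ge\mu P+m\Big(\frac\sigma2V^2+\frac{c_1}2W^2\Big).$$

On the other hand,

$$|z^\perp|^2\le|z|^2=P+m(|\xi|^2+wr|\zeta|^2)\le P+m(V^2+w^3rW^2).$$

By (A14) and the choices of $\sigma$ and $\mu$,

$$\sigma m'V_{G'}(z)^2+\mu|z^\perp|^2\le\mu P+m\Big\{\Big(\frac\sigma5+\frac\sigma4\Big)V^2+\Big(\frac{c_1}4+\frac\sigma4\Big)W^2\Big\}\le Q_{G'}(z).$$

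This is (A10) for $G'$.

*Step 4: the upper inequality.* The operator norm of $U$ is at most $2r$. By (A11)–(A14),

$$\operatorname{Re}z^*G'z+m'V_{G'}(z)^2\le\Lambda\sum_i|X_i|^2+\mu\sum_b|Y_b|^2+m\Big\{\Big(-1+\frac12+\frac15\Big)V^2+2rw|\zeta|^2+10W^2\Big\}.$$

The coefficient of $V^2$ is negative. Also, $W^2\le C|\zeta|^2$ for a constant $C$ depending only on $n,r,w$, and $m|\zeta|^2\le\sum_b|Y_b|^2/(wr)$. The right side is therefore at most

$$\Lambda\sum_i|X_i|^2+\Lambda_0\sum_b|Y_b|^2,$$

where $\Lambda_0$ depends only on the fixed parameters. Take $\Lambda=\max(\Lambda_0,8)$. ∎

### A.5 Completion of the proof

The matrix $2I_r$ satisfies (A10) and (A11) strictly for $x\ne0$. Choose an $r\times r$ matrix $G_0$ of the form (A1), with $\ell=1$, close enough to $2I_r$ to satisfy both. By Section A.1, $(G_0,1)$ is a cycle.

Lemmas 2 and 3 now give cycles $(G_h,r^h)$ of dimension $m_h=rD^h$ for all $h\ge0$. Since $\sigma\ge\mu$, (A10) implies $Q_{G_h}(x)\ge\mu|x|^2$. By (A3) and (A11),

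$$G_h/\mu\in\mathcal M_{m_h}(\theta,\Lambda/\mu).$$

Set $\kappa=r\Lambda/\mu$ and $c=r^{-\gamma}/\mu$, and suppose $\lambda\le c\epsilon p^\gamma$.

*Case 1: $\mu\lambda/\epsilon\ge1$.* Choose $h$ with $r^h\le\mu\lambda/\epsilon<r^{h+1}$. By (A4),

$$m_h\le r\,(r^h)^{1/\gamma}\le r(\mu c)^{1/\gamma}p=p.$$

On the first $m_h$ coordinates, take

$$A=\frac{\lambda}{\epsilon r^h}\,G_h\in\mathcal M_{m_h}(\theta,\kappa),\qquad\beta^*=\frac{\epsilon r^h}2\mathbf 1.$$

In the variable $x=(\beta-\beta^*)/(\epsilon r^h)$, the algorithm starts at $-\frac12\mathbf 1$, has step $r^{-h}$, and sees the scores $-\lambda G_hx$. The cycle property gives $\|g(0)\|_\infty=\lambda$ and the first inequality in (2).

If $h=0$, every coordinate of $x$ is always $\pm\frac12$. If $h\ge1$, Lemma 2 shows that this holds for a fraction at least

$$\frac w{1+w}\Big(1-\frac1B\Big)\ge0.99^2$$

of the coordinates. This proves the second inequality in (2).

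*Case 2: $\mu\lambda/\epsilon<1$.* Use one coordinate, with $A=2/\mu$ and $\beta^*=\mu\lambda/2$. Then $g(0)=\lambda$ and $g(\epsilon)<-\lambda$. The algorithm alternates between $0$ and $\epsilon$, and (2) holds.

In either case, extend to dimension $p$ by adding an identity block to $A$ and zeros to $\beta^*$. The added scores stay at zero and are never selected.

The set $\Omega$ of reachable points is a bounded subset of $\epsilon\mathbb Z^p$, so it is finite. Let $\Delta>0$ be the smallest gap, over $\beta\in\Omega$, between the maximal value and a nonmaximal value of $v^{\mathsf T}g(\beta)$ in step (a). If $\|\tilde g-g\|_\infty<\Delta/2$ on $\Omega$, then every step permitted by $\tilde g$ is also permitted by $g$. The path for $\tilde g$ therefore stays in $\Omega$. ∎

## B. Proof of Theorem 2

Put $\alpha=1-2\theta/\pi\in(0,1)$, so that $\gamma(\theta)=(1-\alpha)/\alpha$. Write $g_t=g(\beta^{(t)})$ and $\lambda_t=\|g_t\|_\infty=v_t^{\mathsf T}g_t$. Constants depend only on $\theta$ and $\kappa$.

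The estimates (B1)–(B3) below hold from any starting point, so they apply to any window of the path. The first combines inequalities using a kernel chosen for its phase, in the manner of Zames and Falb (1968). The passage from averages to the last iterate is in the spirit of Shamir and Zhang (2013).

Let $b_j$ be the Taylor coefficients of $(1-z)^{-\alpha}$. They decrease from $b_0=1$ and satisfy $b_j\asymp(j+1)^{\alpha-1}$.

**Lemma 4.** *Let $h\ge1$ satisfy $\epsilon Mh^{1+\alpha}\le1$. For $0<\rho\le1$, put $W_j=\rho^jb_j$ and $y=\sum_{t=0}^h\rho^{h-t}v_t$. Then*

$$\sum_{u=1}^hW_{h+1-u}(\lambda_u-\lambda_0)+\sum_{t=1}^hW_t(\lambda_0-v_t^{\mathsf T}g_0)+\frac{\alpha\epsilon}2(1-\rho)^{1-\alpha}|y|^2\le C\epsilon h. \tag{B1}$$

*Proof.* Let $A_l$ be the average of $A(\beta)$ along step $l$. For $u\le t$,

$$\lambda_t+\epsilon\sum_{l=u}^{t-1}v_t^{\mathsf T}A_lv_l=v_t^{\mathsf T}g_u.$$

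Average these identities with weight $W_t$ on $u=0$ and weight $W_{t-u}-W_{t-u+1}$ on each $u=1,\dots,t$. The weights are nonnegative, and their sum over $u\le l$ is $W_{t-l}$. Using $v_t^{\mathsf T}g_u\le\lambda_u$ for $u\ge1$, we get

$$W_t(\lambda_0-v_t^{\mathsf T}g_0)+\epsilon\sum_{l<t}W_{t-l}v_t^{\mathsf T}A_lv_l\le\Psi_{t-1}-\Psi_t,$$

where $\Psi_t=\sum_{u=1}^tW_{t+1-u}(\lambda_u-\lambda_0)$ and $\Psi_0=0$.

Sum over $1\le t\le h$. Replacing each $A_l$ by $A=A(\beta^{(0)})$ changes the double sum by at most $\epsilon Mh\cdot Ch^{1+\alpha}\le Ch$. Adding its diagonal terms changes it by at most $\kappa(h+1)$. So it suffices to prove

$$\Gamma:=\sum_{0\le l\le t\le h}W_{t-l}v_t^{\mathsf T}Av_l\ge\frac\alpha2(1-\rho)^{1-\alpha}|y|^2.$$

By continuity we may assume $\rho<1$. Put $\hat v(\omega)=\sum_{t=0}^hv_te^{\mathrm it\omega}$ and $\xi=1-\rho e^{\mathrm i\omega}$. Parseval's identity gives

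$$\Gamma=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\{\xi^{-\alpha}\,\hat v^*A\hat v\}\,d\omega.$$

Let $\psi=|\arg\xi|<\pi/2$. Since $\theta+\alpha\pi/2=\pi/2$, concavity of the sine gives

$$\cos(\theta+\alpha\psi)=\sin\{\alpha(\pi/2-\psi)\}\ge\alpha\cos\psi\ge\frac{\alpha(1-\rho)}{|\xi|}.$$

By Condition 1 and $|\xi|\ge1-\rho$, the integrand is at least $\alpha(1-\rho)^{2-\alpha}|\hat v/\xi|^2$. For $j\ge0$, the Fourier coefficient of $\hat v/\xi$ at index $h+j$ is $\rho^jy$. A second use of Parseval's identity gives

$$\Gamma\ge\frac{\alpha(1-\rho)^{2-\alpha}}{1-\rho^2}|y|^2\ge\frac\alpha2(1-\rho)^{1-\alpha}|y|^2.\qquad∎$$

Let $\eta\in(0,\frac12]$ be a constant to be chosen in Step 2, and put

$$N=\lceil(p/\eta)^{1/\alpha}\rceil,\qquad D=\frac{\eta\epsilon N}p.$$

Once $\eta$ is fixed, $N^{1+\alpha}\asymp p^{2+\gamma(\theta)}$. A sufficiently small $c$ in Condition 2 therefore makes Lemma 4 applicable for all $h\le N$. The constants $C_0,\dots,C_3$ below do not depend on $\eta$.

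*Step 1: the scores rise slowly.* We claim that in every window of length $h\le N$,

$$\lambda_h-\lambda_0\le C_1\epsilon h^{1-\alpha}. \tag{B2}$$

The case $h=0$ is trivial. For $h\ge1$, take probability weights $a_u\propto b_{h+1-u}$ on $1\le u\le h$. The second sum in (B1) is nonnegative, so taking $\rho=1$ gives

$$\sum_ua_u(\lambda_u-\lambda_0)\le C_0\epsilon h^{1-\alpha}.$$

The weights increase with $u$. Induction on the window length and Chebyshev's sum inequality give

$$\sum_ua_u(\lambda_h-\lambda_u)\le C_1\epsilon\sum_ua_u(h-u)^{1-\alpha}\le\frac{C_1\epsilon}h\sum_{j=0}^{h-1}j^{1-\alpha}\le\frac{C_1\epsilon h^{1-\alpha}}{2-\alpha}.$$

Adding the two inequalities proves (B2) with $C_1=C_0(2-\alpha)/(1-\alpha)$.

*Step 2: large scores must fall.* We claim that, for a suitable $C_3$ and sufficiently small $\eta$,

$$\lambda_0\ge8C_3D\quad\Longrightarrow\quad\lambda_u<\lambda_0-D\ \text{ for some }1\le u\le N. \tag{B3}$$

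Suppose that $\lambda_u\ge\lambda_0-D$ throughout the window. Apply (B1) with $h=N$ and $\rho=1-1/N$, noting that $\rho^N\ge\frac14$. Its first sum is at least $-CDN^\alpha$, and $\epsilon N\le DN^\alpha$. Each of the other two terms is nonnegative, so each is at most $C_2DN^\alpha$.

Since $W_t\ge cN^{\alpha-1}$ for $t\le N$, it follows that

$$\sum_{t=0}^N(\lambda_0-v_t^{\mathsf T}g_0)\le C_3DN.$$

If $\lambda_0\ge8C_3D$, then

$$\lambda_0\|y\|_1\ge y^{\mathsf T}g_0\ge\frac{N\lambda_0}4-C_3DN\ge\frac{N\lambda_0}8.$$

Thus $|y|^2\ge N^2/(64p)$, and the third term in (B1) is at least $\alpha DN^\alpha/(128\eta)$. Choosing $\eta<\alpha/(128C_2)$ gives a contradiction and proves (B3).

*Step 3: combining the windows.* Set $t_0=0$. If $\lambda_{t_i}\ge8C_3D$, let $t_{i+1}\le t_i+N$ be a time supplied by (B3). Otherwise let $t_{i+1}=t_i+1$. With $H=8C_3D+C_1\epsilon$, induction gives

$$\lambda_{t_i}\le\max(\lambda_0-iD,\ H).$$

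If $t_i\le t<t_{i+1}$, then $i>t/N-1$. Applying (B2) from time $t_i$ yields

$$\lambda_t\le\Big(\lambda_0-\frac{\eta\epsilon t}p\Big)_++D+H+C_1\epsilon N^{1-\alpha}.$$

Each of the last three terms is $O(\epsilon p^{(1-\alpha)/\alpha})=O(\epsilon p^{\gamma(\theta)})$. This proves Theorem 2. ∎
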